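\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\title{Smoothed oracle complexity of finding critical points\\ of smooth DC functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton-type methods for difference-of-convex (DC) optimization often beat the proximal DC algorithm on random data. We ask whether random perturbation of the data can justify this in the oracle model, and show that it cannot when only a Lipschitz gradient is assumed. Let $Q=L\Delta/\eps^2$, where $L$ is the Lipschitz constant and $\Delta$ is the initial gap. Already in dimension $O(\log^5Q)$, every randomized algorithm that uses derivatives of any order needs $\Omega(Q)$ queries to find an $\eps$-critical point. This holds after adding any independent perturbation whose gradient is $(cL/\log Q)$-Lipschitz, for a small absolute constant $c$, and in particular after any linear perturbation.
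We also treat functions with an $H$-Lipschitz Hessian under a Gaussian linear perturbation of size $\sigma$. Under a growth condition, an upper bound on $\sigma$ and a polylogarithmic lower bound on the dimension, the smoothed complexity is
$\min\{L\Delta\eps^{-2},\,H^{1/2}\Delta\eps^{-3/2},\,H^2\Delta^4\sigma^{-6}\}$.
The first two terms are determined up to absolute constants. The third is determined up to a polynomial in the dimension and an additive doubly logarithmic term.
\end{abstract}

\section{Introduction}
We study the cost of finding a critical point of the composite problem
\begin{equation}\label{min}
\min_{x\in\R^n}\quad f(x):=g(x)+h_1(x)-h_2(x),
\end{equation}
where $g$ has an $L$-Lipschitz gradient, $h_1$ is proper, lower semi-continuous (lsc) and convex, and $h_2$ is finite and convex. The standard example is least squares with a nonconvex regularizer. We call $x$ an \emph{$\eps$-critical point} if
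\[
{\rm dist}\bigl(0,\nabla g(x)+\partial h_1(x)-\partial h_2(x)\bigr)\le\eps .
\]
If $h_1=0$ and $h_2$ is differentiable, this means $\|\nabla f(x)\|\le\eps$. The proximal DC algorithm (pDCA)~\cite{GTT} is then the gradient method. It finds such a point in $O(L\Delta\eps^{-2})$ iterations when $f(x_0)-\inf f\le\Delta$.

Several methods have been designed to be faster. Wen et al.~\cite{WCP} added extrapolation to pDCA. Nakayama, Narushima and Yabe~\cite{NNY} introduced an inexact proximal DC Newton-type method with memoryless quasi-Newton matrices. They proved that its accumulation points are critical when the iterates are bounded, and observed a clear speedup on least squares problems with random matrices and noisy responses. One would like to know whether such a speedup can be proved under the assumptions of \eqref{min}.

Carmon et al.~\cite{CDHS} showed that $\Omega(L\Delta\eps^{-2})$ queries are necessary in the worst case. Their result leaves two ways out. First, its dimension is polynomial in $1/\eps$, so it is compatible with a bound that is polynomial in $n$ and logarithmic in $1/\eps$. Second, it concerns exactly specified instances. The low-dimensional lower bounds of \cite{Vav,BM,HZ}, which have smaller exponents, and the hardness theorem for quadratic programs in \cite{FGHS} also concern such instances.

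Smoothed analysis~\cite{ST} measures the cost after an adversarial instance has been randomly perturbed, and there are reasons to expect that this helps. For semi-algebraic functions, almost every linear perturbation makes the local minimizers nondegenerate~\cite{DIL}. Cortild and Cartis~\cite{CC} recently obtained smoothed complexity bounds for convex and gradient-dominated problems. On the negative side, Michel and Scott~\cite{MS} proved a superpolynomial smoothed lower bound for certain executions of a combinatorial local search method. We are not aware of an earlier smoothed lower bound for \eqref{min} that applies to all algorithms and matches pDCA. Our results are the following.
\begin{itemize}
\item
The bound $\Omega(Q)$, $Q=L\Delta\eps^{-2}$, holds in dimension $O(\log^5Q)$ and survives every independent perturbation with a $(cL/\log Q)$-Lipschitz gradient (Theorem~\ref{thm:main}). It applies to all randomized algorithms with derivatives of any order. It holds even if $g$ is a known, well-conditioned least squares loss and all convex subproblems are solved for free (Corollary~\ref{cor:dc}). Thus both ways out are closed at once. This is our main result.
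\item
If the Hessian is $H$-Lipschitz, a Gaussian linear perturbation of size $\sigma$ does help, but only once the worst-case cost exceeds roughly $H^2\Delta^4\sigma^{-6}$. Theorem~\ref{thm:law} gives lower and upper bounds with the same exponents in $L,H,\Delta,\sigma$ and $\eps$. It assumes a growth condition, $\sigma^2\le L\Delta$ with a logarithmic margin, and at least polylogarithmic dimension.
\end{itemize}

The product form of the links in our hard function, and the method of hiding them, come from \cite{CDHS,WS}. We add two ingredients. The first is a recursive chain in which a finished half is switched off, so that only logarithmically many variables exert a force at any point. It is in the spirit of Savitch's reuse of space~\cite{Sav} and of the geometric weights in \cite{SV}. The second is an embedding of the chain by sums of sines with random phases, which resemble random Fourier features~\cite{RR}. These sums have the same distribution at every point, so moving the minimizer does not remove the difficulty.

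Section~\ref{sec:results} describes the model and states the theorems. Section~\ref{sec:construct} constructs the hard functions, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:upper} gives the Newton-type method used for the upper bound, and Section~\ref{sec:con} concludes. Three lemmas are proved in the appendices.

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $(x)_i$ for the $i$-th component of $x$. Logarithms have base $2$. Constants in $O(\cdot)$ are absolute.

\section{Smoothed complexity of finding critical points}\label{sec:results}

\subsection{Functions with Lipschitz gradients}
An \emph{algorithm} queries points adaptively, possibly at random, and then outputs a point. At each query it receives the value and all existing derivatives of the objective. Its computation is unrestricted. The objective is $f+p$, where $p$ is the perturbation. In all lower bounds, the algorithm may know $p$ completely.

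\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\eps>0$, $Q=L\Delta/\eps^2\ge C$ and $n\ge C\log^5Q$. There is a random function $f\in C^\infty(\R^n)$, always with an $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$, such that the following statements hold for every $p\in C^1(\R^n)$ whose gradient is $(cL/\log Q)$-Lipschitz.
\begin{enumerate}
\item[(i)] $(f+p)(0)-\inf(f+p)\le\Delta+C\|\nabla p(0)\|^2(\log Q)/L$.
\item[(ii)] Every algorithm that makes at most $cQ$ queries outputs an $\eps$-critical point of $f+p$ with probability at most $1/50$.
\end{enumerate}
\end{theorem}

The distribution of $f$ does not depend on $p$. By Fubini's theorem, for every algorithm and every distribution of such perturbations, there is therefore a \emph{fixed} $f$ on which the algorithm fails with probability at least $49/50$. If $\|\nabla p(0)\|^2\le L\Delta/\log Q$, then (i) shows that the gradient method succeeds in $O(Q)$ steps. In this range it is optimal up to an absolute constant.

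\begin{corollary}\label{cor:dc}
In the setting of Theorem~\ref{thm:main}, there is a random convex function $h_2\in C^\infty(\R^n)$ with the following property. Let $A$ be any matrix with $\|A^TA-LI\|\le cL/\log Q$, and let $b$ be any vector. Then
\[
\tfrac12\|Ax-b\|^2-h_2(x)
\]
has gap at most $\Delta+C\|A^Tb\|^2(\log Q)/L$ at the origin. An algorithm that knows $A$ and $b$ and queries $h_2$ at most $cQ$ times finds an $\eps$-critical point with probability at most $1/50$.
\end{corollary}
\begin{proof}
Take $h_2(x)=\frac L2\|x\|^2-f(x)$ and $p(x)=\frac12\|Ax-b\|^2-\frac L2\|x\|^2$.
\end{proof}

The corollary covers the method of \cite{NNY} with any choice of quasi-Newton matrices, as well as extrapolation and exact DC steps.

\subsection{Functions with Lipschitz Hessians}
For $w\in\R^n$, put $f_w(x)=f(x)-w^Tx$. We draw the perturbation as $v\sim N(0,\sigma^2I/n)$, so that $\E\|v\|^2=\sigma^2$. To keep the perturbed gap of order $\Delta$, we assume
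\begin{equation}\label{growth}
f(x)\ge f(0)-\Delta+\frac{\sigma^2}{\Delta}\|x\|^2\qquad\forall x\in\R^n.
\end{equation}
This gives
\begin{equation}\label{gap}
f_w(0)-\inf f_w\le\Delta\left(1+\frac{\|w\|^2}{4\sigma^2}\right).
\end{equation}

\begin{definition}
Let $\mathcal F_n$ be the class of $f\in C^2(\R^n)$ that satisfy \eqref{growth} and have an $L$-Lipschitz gradient and an $H$-Lipschitz Hessian. The \emph{smoothed complexity} $\mathcal N_n(\eps)$ is the least number of queries with which some algorithm finds an $\eps$-critical point of $f_v$ with probability at least $2/3$, for every $f\in\mathcal F_n$. The probability is over $v$ and the randomness of the algorithm.
\end{definition}

\begin{theorem}\label{thm:law}
There are absolute constants $c,C>0$ with the following property. For $L,H,\Delta,\sigma,\eps>0$, put
\[
Q_1=\frac{L\Delta}{\eps^2},\qquad Q_2=\frac{H^{1/2}\Delta}{\eps^{3/2}},\qquad Q_3=\frac{H^2\Delta^4}{\sigma^6},\qquad Q=\min\{Q_1,Q_2,Q_3\}.
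\]
If $Q\ge C$, $n\ge C\log^5Q$ and $C\sigma^2\log Q\le L\Delta$, then
\[
c\min\left\{Q_1,\,Q_2,\,\frac{Q_3}{\log^3Q}\right\}\le\mathcal N_n(\eps)\le
C\min\left\{Q_1,\,Q_2,\,n^{18}Q_3+\log\log\left(4+\frac\sigma\eps\right)\right\}.
\]
The upper bound uses only function values, gradients and Hessians.
\end{theorem}

\section{Construction of the hard functions}\label{sec:construct}
Fix an integer $J\ge1$. We first define a function of about $2^J$ variables, called \emph{gates}, and then embed it in dimension $O(J^5)$.

\subsection{A recursive chain}
Fix nondecreasing $C^\infty$ functions $\chi,\psi$ on $\R$ such that
\[
\chi=0\ \text{on }(-\infty,1],\qquad \chi=1\ \text{on }[2,\infty),\qquad 0\le\psi\le7,\qquad \psi'=1\ \text{on }[-1,4],
\]
and $\psi'$ has compact support. Put $\varphi(s,t)=\chi(s)\psi(t)$. For $0\le j\le J$, define
\[
\ell_j=2^{j/2},\qquad w_j=\ell_j+\frac{\ell_j^2}{J},\qquad \Theta_0=7w_0,\qquad \Theta_j=2\Theta_{j-1}+21w_j\quad(j\ge1).
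\]
Then
\begin{equation}\label{Theta}
w_j\le2\cdot2^j,\qquad \Theta_j\le21\cdot2^j\sum_{i=0}^j\left(2^{-i/2}+\frac1J\right)\le120\cdot2^j .
\end{equation}

We define ordered sets $I_j$ of gates and functions $E_j:\R^{I_j}\to\R$. The set $I_0$ has one gate, of level $0$, and $E_0(t)=-w_0\psi(t)$. For $j\ge1$, the set $I_j$ consists of the following, in this order:
\[
I^{(1)},\quad a,\quad I^{(2)},\quad z .
\]
Here $I^{(1)}$ and $I^{(2)}$ are disjoint copies of $I_{j-1}$, and $a,z$ are new gates of level $j$. The last gates of $I^{(1)}$ and $I^{(2)}$ are denoted by $a^-$ and $z^-$. Both have level $j-1$. Let $E^{(1)}$ and $E^{(2)}$ be $E_{j-1}$ evaluated on the two copies, and put
\begin{align}
E_j(t)={}&\Bigl[\bigl(1-\chi(t_a-1)\bigr)\bigl(E^{(1)}+\Theta_{j-1}\bigr)-\Theta_{j-1}\Bigr]+\chi(t_a-2)E^{(2)}\nonumber\\
&-w_j\bigl[\varphi(t_{a^-},t_a)+\varphi(t_a,t_a)+\varphi(t_{z^-},t_z)\bigr].\label{chain}
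\end{align}
Thus $|I_j|=3\cdot2^j-2$. For a gate $\alpha$ of level $i$, we write $\ell_\alpha=\ell_i$ and $w_\alpha=w_i$, and we call $-\partial_\alpha E_j$ the \emph{force} on $\alpha$.

Formula \eqref{chain} works as follows. When the first copy is finished, it pushes $t_a$ forward. From $t_a=2$ on, the gate $a$ pushes itself. It switches the first copy off on $[2,3]$ and the second copy on over $[3,4]$. When the second copy is finished, it pushes $t_z$ forward. The next lemma is proved in Appendix~\ref{app:chain}.

\begin{lemma}\label{lem:chain}
There is an absolute constant $C_1\ge1$ such that the following hold for $0\le j\le J$.
\begin{enumerate}
\item[(a)] $-\Theta_j\le E_j\le0$, and $E_j$ is nonincreasing in each variable.
\item[(b)] For each $t$, there is a set $S$ with at most four gates of each level such that every partial derivative of $E_j$ involving a gate outside $S$ vanishes at $t$.
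\item[(c)] $|\partial_{\alpha_1}\cdots\partial_{\alpha_r}E_j|\le C_1\min_i\ell_{\alpha_i}^2$ for $r=1,2,3$.
\item[(d)] On the set where $t_\beta\le1$ for all $\beta\ge\alpha$, the value $E_j(t)$ does not depend on $(t_\beta)_{\beta>\alpha}$.
\item[(e)] If
\begin{equation}\label{settled}
t_\alpha\ge-\frac{6}{w_\alpha}\,\partial_\alpha E_j(t)-1\qquad\forall\alpha\in I_j,
\end{equation}
then the last coordinate of $t$ is greater than $4$.
\end{enumerate}
\end{lemma}

\subsection{Embedding by random phases}
Let $K=C_0J$, where $C_0\ge3840C_1$ is an absolute integer constant, taken sufficiently large below. Let $n\ge(J+1)K^4$, and choose disjoint sets $P_0,\dots,P_J\subset\{1,\dots,n\}$ of size $K^4$. For a gate $\alpha\in I_J$ of level $j$, define
\[
t_\alpha(x)=\frac1{K^3}\sum_{i\in P_j}\sin\left(\frac{K(x)_i}{\ell_j}+\theta_{\alpha i}\right),
\]
where all phases $\theta_{\alpha i}$ are independent and uniform on $[0,2\pi]$. Differentiation gives
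\begin{equation}\label{tder}
\|\nabla t_\alpha\|\le\frac1{\ell_\alpha},\qquad \|\nabla^2t_\alpha\|\le\frac1{K\ell_\alpha^2},\qquad \|\nabla^3t_\alpha\|\le\frac1{\ell_\alpha^3}.
\end{equation}
For fixed $x$, the quantity $\ell_\alpha^2\|\nabla t_\alpha(x)\|^2$ is an average of $K^4$ independent squared cosines, each with mean $1/2$. Hoeffding's inequality, applied to this average and to $t_\alpha(x)$, yields
\begin{equation}\label{hoeff}
\mathbb P\left(|t_\alpha(x)|>\frac14\ \text{ or }\ \ell_\alpha^2\|\nabla t_\alpha(x)\|^2<\frac25\right)\le3e^{-K^2/32}.
\end{equation}

Put
\[
\mu=\frac1{24J},\qquad \mu_j=\frac{w_j}{24\ell_j^2}\in\left[\mu,\frac1{12}\right].
\]
Let $D$ be the diagonal matrix with entries $\mu_j$ on $P_j$ and $\mu$ on the remaining coordinates. Our hard function is
\begin{equation}\label{hard}
F(x)=\frac12x^TDx+\Phi(x),\qquad \Phi(x)=E_J(t(x)),\qquad t(x)=(t_\alpha(x))_{\alpha\in I_J}.
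\end{equation}
The following lemma is proved in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $C_2\ge120$ such that, for all phases, $\nabla F$ and $\nabla^2F$ are $C_2$-Lipschitz and
\[
F(x)\ge F(0)-C_22^J+\frac{\|x\|^2}{48J}\qquad\forall x\in\R^n.
\]
\end{lemma}

\section{Lower bounds}\label{sec:lower}
We show that every nearly critical point of the perturbed function lies at the end of the chain, and that an algorithm discovers at most one gate per query.

\subsection{Location of the critical points}
\begin{lemma}\label{lem:crit}
Fix $p\in C^1(\R^n)$ with a $(\mu/40)$-Lipschitz gradient. With probability at least $99/100$, every $x$ with $\|\nabla(F+p)(x)\|\le1/100$ satisfies $t_z(x)>4$, where $z$ is the last gate of $I_J$.
\end{lemma}
\begin{proof}
\emph{Step 1: freezing the forces.}
Let $\mathcal Z$ be the set of $\zeta\in\R^{I_J}$ with $0\le\zeta_\alpha\le C_1\ell_\alpha^2$ and at most four nonzero entries of each level. For $\zeta\in\mathcal Z$, put
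\[
G_\zeta(x)=Dx+\nabla p(x)-\sum_\beta\zeta_\beta\nabla t_\beta(x).
\]
Different levels use disjoint coordinates. By \eqref{tder}, the last sum is therefore Lipschitz with constant $4C_1/K\le\mu/40$. Since $D\succeq\mu I$, we obtain
\begin{equation}\label{nearlin}
\|G_\zeta(x)-G_\zeta(y)-D(x-y)\|\le\frac1{20}\|D(x-y)\|.
\end{equation}
Hence $x\mapsto x-D^{-1}G_\zeta(x)$ is a contraction in the norm $\|D\cdot\|$, and $G_\zeta$ has a unique zero $X(\zeta)$.

\emph{Step 2: a gate without force is not activated.}
We claim that, with probability at least $99/100$,
\begin{equation}\label{good}
|t_\alpha(X(\zeta))|\le\frac12,\qquad \ell_\alpha^2\|\nabla t_\alpha(X(\zeta))\|^2\ge\frac13
\qquad\text{for all $\alpha$ and all $\zeta\in\mathcal Z$ with $\zeta_\alpha=0$.}
\end{equation}
For fixed $\zeta$ with $\zeta_\alpha=0$, the point $X(\zeta)$ is independent of the phases of $\alpha$. Thus \eqref{hoeff} applies to it. The number of pairs $(\alpha,\zeta)$ in which all entries of $\zeta$ are multiples of $K^{-2}$ is at most
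\[
|I_J|\bigl(|I_J|(C_12^JK^2+1)\bigr)^{4(J+1)}=\exp\bigl(O(J^2+J\log C_0)\bigr).
\]
Since $K^2=C_0^2J^2$, for large $C_0$ the event in \eqref{hoeff} occurs for none of these pairs, with probability at least $99/100$.

Now take any $\zeta\in\mathcal Z$ with $\zeta_\alpha=0$, and round it down to a grid vector $\tilde\zeta$. Then $\|G_\zeta(X(\tilde\zeta))\|\le4(J+1)K^{-2}$, so \eqref{nearlin} gives
\[
\|X(\zeta)-X(\tilde\zeta)\|\le\frac{20}{19}\cdot24J\cdot\frac{8J}{K^2}\le\frac1{100}.
\]
Together with \eqref{tder}, this proves \eqref{good}.

\emph{Step 3: a force activates its gate.}
Assume \eqref{good}. Let $r=\nabla(F+p)(x)$ satisfy $\|r\|\le1/100$, and put $\zeta=-\nabla E_J(t(x))$. Lemma~\ref{lem:chain}(a)--(c) gives $\zeta\in\mathcal Z$, and the chain rule gives $G_\zeta(x)=r$.

Fix a gate $\alpha$ of level $j$. Let $\zeta'$ be $\zeta$ with its entry $\alpha$ replaced by zero, and put $y=X(\zeta')$ and $d=D(x-y)$. Since $G_\zeta(y)=-\zeta_\alpha\nabla t_\alpha(y)$, inequality \eqref{nearlin} reads
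\begin{equation}\label{response}
\|r+\zeta_\alpha\nabla t_\alpha(y)-d\|\le\frac1{20}\|d\|.
\end{equation}
Define
\[
\eta_1=\frac{\zeta_\alpha}{\mu_j\ell_j^2}=\frac{24\zeta_\alpha}{w_j}\le\frac{C_1}\mu\le\frac K{160},\qquad
\eta_2=\frac{\|r\|}{\mu_j\ell_j}\le\frac{24}{100}\le\frac K{160}.
\]
By \eqref{response} and \eqref{tder}, we have $\|d\|/(\mu_j\ell_j)\le\frac{20}{19}(\eta_1+\eta_2)$. The function $t_\alpha$ depends only on the coordinates in $P_j$, and on these coordinates $x-y=d/\mu_j$. Taylor's formula, \eqref{good} and \eqref{response} now give
\begin{align*}
t_\alpha(x)&\ge t_\alpha(y)+\frac{\nabla t_\alpha(y)^Td}{\mu_j}-\frac{\|d\|^2}{2K\ell_j^2\mu_j^2}\\
&\ge-\frac12+\frac{\eta_1}3-\eta_2-\frac{\eta_1+\eta_2}{19}-\frac{(\eta_1+\eta_2)^2}{K}\\
&\ge-\frac12+\frac{\eta_1}3-\eta_2-\frac{\eta_1+\eta_2}{12}
\ \ge\ \frac{\eta_1}4-1\ =\ \frac{6\zeta_\alpha}{w_j}-1 .
\end{align*}
Thus $t(x)$ satisfies \eqref{settled}, and Lemma~\ref{lem:chain}(e) completes the proof.
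\end{proof}

\subsection{Number of queries}
We allow the algorithm to submit many queries at once. Such a batch is called a \emph{round}.

\begin{proposition}\label{prop:query}
Fix $p\in C^1(\R^n)$ with a $1/(960J)$-Lipschitz gradient. An algorithm that uses at most $2^J$ rounds, each with at most $2^{J^2}$ queries, outputs a $(1/100)$-critical point of $F+p$ with probability at most $1/50$.
\end{proposition}
\begin{proof}
We condition on the randomness of the algorithm. Since $p$ and $D$ are known, we may assume that it queries $\Phi$. We count its output as one more round. Number the gates $1,\dots,M$ in their order, and note that $M=3\cdot2^J-2\ge2^J+1$. Put
\[
\Phi_m(x)=E_J(t_1(x),\dots,t_m(x),0,\dots,0).
\]
Consider a simulated run in which round $m$ is answered with $\Phi_m$. Its queries in round $m$ depend only on the phases of the gates $1,\dots,m-1$. By \eqref{hoeff}, except with probability
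\[
3M^22^{J^2}e^{-K^2/32}\le1/100\qquad\text{(for large $C_0$)},
\]
every simulated query $x$ of every round $m$ satisfies $|t_\beta(x)|\le1/4$ for all $\beta\ge m$.

On this event, Lemma~\ref{lem:chain}(d) shows that $\Phi=\Phi_m$ in a neighborhood of each query of round $m$. By induction on $m$, the true run coincides with the simulated run. In particular, its output satisfies $t_M(x)\le1/4$. Since $\mu/40=1/(960J)$, the result follows from Lemma~\ref{lem:crit}.
\end{proof}

It remains to rescale. For $\kappa,\varrho>0$, put
\begin{equation}\label{scale}
f(x)=\kappa\varrho^2F(x/\varrho).
\end{equation}
By Lemma~\ref{lem:smooth}, $\nabla f$ is $C_2\kappa$-Lipschitz, $\nabla^2f$ is $(C_2\kappa/\varrho)$-Lipschitz, and
\begin{equation}\label{scaledgrowth}
f(x)\ge f(0)-C_2\kappa\varrho^22^J+\frac{\kappa}{48J}\|x\|^2 .
\end{equation}
Proposition~\ref{prop:query} holds for $f$ with accuracy $\kappa\varrho/100$, for every $p$ with a $\kappa/(960J)$-Lipschitz gradient.

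\begin{proof}[Proof of Theorem~\ref{thm:main}]
In \eqref{scale}, take
\[
\kappa=\frac L{C_2},\qquad \varrho=\frac{100\eps}\kappa,\qquad J=\left\lfloor\log\frac{Q}{10^4C_2^2}\right\rfloor .
\]
Then $C_2\kappa\varrho^22^J\le\Delta$. For large $C$ and small $c$, we also have $1\le J\le\log Q$, $n\ge(J+1)K^4$, $cQ\le2^J$ and $cL/\log Q\le\kappa/(960J)$. Thus (ii) follows from Proposition~\ref{prop:query}. By \eqref{scaledgrowth} and the Lipschitz continuity of $\nabla p$,
\[
(f+p)(x)\ge(f+p)(0)-\Delta+\nabla p(0)^Tx+\frac\kappa{50J}\|x\|^2.
\]
Minimizing the right-hand side gives (i).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:law}]
Put $Q'=\min\{Q_1,Q_2,Q_3/\log^3Q\}$ and $\lambda=48\sigma^2(\log Q)/\Delta$. For large $C$, we have $\lambda\le L/C_2$. Take
\[
\kappa=\max\left\{\lambda,\ \min\left\{\frac L{C_2},\sqrt{H\eps}\right\}\right\},\qquad
\varrho=\max\left\{\frac{100\eps}\kappa,\ \frac{C_2\kappa}H\right\}.
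\]
Then $f$ has the required Lipschitz constants, and $\kappa\varrho/100\ge\eps$. Moreover,
\[
\kappa\varrho^2=O\left(\max\left\{\frac{\eps^2}\kappa,\frac{\kappa^3}{H^2}\right\}\right)
=O\left(\max\left\{\frac{\eps^2}L,\frac{\eps^{3/2}}{H^{1/2}},\frac{\lambda^3}{H^2}\right\}\right).
\]
Hence $C_2\kappa\varrho^2\le C_3\Delta/Q'$ for an absolute constant $C_3\ge1$. Let $J=\lfloor\log(Q'/C_3)\rfloor$. Since $Q/\log^3Q\le Q'\le Q$, for large $C$ we have $1\le J\le\log Q$ and $n\ge(J+1)K^4$. Now \eqref{scaledgrowth} implies \eqref{growth}, so $f\in\mathcal F_n$.

Apply Proposition~\ref{prop:query} with $p(x)=-v^Tx$ and average over $v$. For every algorithm with at most $2^J$ queries, some realization of $f$ has success probability at most $1/50$. Finally, $2^J\ge Q'/(2C_3)$.
\end{proof}

\begin{remark}
In the proof of Theorem~\ref{thm:main}, we have $2^{J^2}\ge Q$ for large $C$. Thus $\Omega(Q)$ rounds are needed even if each round contains $Q$ parallel queries.
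\end{remark}

\section{A proximal Newton-type method for the upper bound}\label{sec:upper}
The purpose of this section is to show that the exponents in $Q_3$ are correct. The argument allows a known term $h=h_1-h_2$, so we give it for \eqref{min}. We use the model
\[
m_w(y;x)=g(x)+\nabla g(x)^T(y-x)+\tfrac12(y-x)^T\nabla^2g(x)(y-x)+h(y)-w^Ty
\]
and the parameters
\[
U=\frac{\sigma^2}{25n^2},\quad \Gamma=\frac{36000n^2\Delta}U,\quad T=\bigl\lceil U(600n^2H\Gamma^2)^2\bigr\rceil,\quad s=\sqrt{\frac UT},\quad R=\Gamma s,\quad \gamma=\frac s{100n^2R}.
\]
They satisfy $T=O(1+n^{18}Q_3)$ and
\begin{equation}\label{param}
\frac{20\Delta}T=\frac{\gamma R^2}{18},\qquad 6HR\le\gamma .
\end{equation}

Algorithm~\ref{alg} moves the linear term along a random walk that ends at $v$. It needs only an oracle for $g(x)-v^Tx$ and the differences $v_k-v$, so it does not need to know $v$. Minimizers are selected by a fixed measurable rule.

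\begin{algorithm}[h]
\caption{Proximal Newton-type method with a moving linear term}\label{alg}
\begin{algorithmic}
\State Draw $\tau$ uniformly from $\{1,\dots,T\}$ and independent $\omega_1,\dots,\omega_\tau\sim N(0,I)$.
\State Set $v_k\leftarrow v-s\sum_{i=k+1}^\tau\omega_i$ for $0\le k\le\tau$, and $x_0\leftarrow0$.
\For{$k=1,\dots,\tau-1$}
\State Compute $x_k^+\in\argmin\{m_{v_k}(y;x_{k-1}):\|y-x_{k-1}\|\le R\}$.
\State Set $x_k\leftarrow x_k^+$ if $f_{v_k}(x_k^+)<f_{v_k}(x_{k-1})$, and $x_k\leftarrow x_{k-1}$ otherwise.
\EndFor
\State Set $y_0\leftarrow x_{\tau-1}$, $\mathcal B\leftarrow\{y:\|y-y_0\|\le R\}$ and $i_*\leftarrow\lceil\log\log(4+\sigma/\eps)\rceil$.
\For{$i=0,\dots,i_*$}
\State Compute $y_{i+1}\in\argmin\{m_{v_\tau}(y;y_i):y\in\mathcal B\}$.
\EndFor
\State Output $y_{i_*+1}$.
\end{algorithmic}
\end{algorithm}

We need a continuous counterpart of the isolation bounds used in discrete smoothed analysis~\cite{BV}. It is proved in Appendix~\ref{app:iso}.

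\begin{lemma}\label{lem:iso}
Let $\phi$ be proper and lsc on a closed ball $\mathcal B\subset\R^n$ of radius $R$, and let $u\sim N(0,s^2I)$. With probability at least $9/10$, the function $\phi_u(y)=\phi(y)-u^Ty$ has a minimizer $x^*$ on $\mathcal B$ such that
\[
\phi_u(y)\ge\phi_u(x^*)+\frac s{100n^2R}\|y-x^*\|^2\qquad\forall y\in\mathcal B.
\]
\end{lemma}

\begin{proposition}\label{prop:upper}
Consider \eqref{min}. Suppose that $\nabla^2g$ is $H$-Lipschitz, $f(0)$ is finite, \eqref{growth} holds and $v\sim N(0,\sigma^2I/n)$. Then Algorithm~\ref{alg} outputs an $\eps$-critical point of $f_v$ with probability at least $7/10$.
\end{proposition}
\begin{proof}
Consider a reference experiment in which $v_0\sim N(0,\sigma^2I/n)$ is independent of $\tau$ and $\omega_1,\dots,\omega_T$, and $v_k=v_{k-1}+s\omega_k$. In both experiments, success for $f_{v_\tau}$ is the same event in terms of $(\tau,v_0,\omega_1,\dots,\omega_\tau)$. Given $\tau$ and the $\omega_i$, the two distributions of $v_0$ differ by a shift of $s\sum_{i\le\tau}\omega_i$. By Pinsker's inequality, the total variation distance between the experiments is at most
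\[
\frac{\sqrt n}{2\sigma}\,\E\Bigl\|s\sum_{i\le\tau}\omega_i\Bigr\|\le\frac{n\sqrt U}{2\sigma}=\frac1{10}.
\]
It therefore suffices to prove success with probability $8/10$ in the reference experiment.

There, continue the first loop up to $k=T$, and put $\delta_k=f_{v_k}(x_{k-1})-f_{v_k}(x_k)\ge0$. The point $x_{k-1}$ is bounded and independent of $\omega_k$, so $\E f_{v_k}(x_{k-1})=\E f_{v_{k-1}}(x_{k-1})$. Summing and using \eqref{gap}, we get
\[
\sum_{k=1}^T\E\delta_k=f(0)-\E f_{v_T}(x_T)\le2\Delta .
\]
Hence $\delta_\tau\le20\Delta/T$ with probability at least $9/10$. Next, condition on $\tau$ and on the history before $\omega_\tau$, and apply Lemma~\ref{lem:iso}. With probability at least $9/10$, there is $x^*\in\mathcal B$ with
\begin{equation}\label{qg}
f_{v_\tau}(y)\ge f_{v_\tau}(x^*)+\gamma\|y-x^*\|^2\qquad\forall y\in\mathcal B.
\end{equation}

Assume both events, and put $e_i=\|y_i-x^*\|$. The model at $y_0$ has error at most $HR^3/6$ on $\mathcal B$. Thus \eqref{qg} and \eqref{param} give
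\[
\gamma e_0^2\le f_{v_\tau}(y_0)-f_{v_\tau}(x^*)\le\delta_\tau+\frac{HR^3}3\le\frac{\gamma R^2}9 .
\]
Let $\rho_i$ be the remainder of the second-order Taylor expansion of $g$ at $y_i$. It satisfies $\|\nabla\rho_i(y)\|\le\frac H2\|y-y_i\|^2$. Since $y_{i+1}$ minimizes the model,
\[
\gamma e_{i+1}^2\le\rho_i(y_{i+1})-\rho_i(x^*)\le\frac H2(e_i+e_{i+1})^2e_{i+1}\le H(e_i^2+e_{i+1}^2)e_{i+1}.
\]
As $He_{i+1}\le2HR\le\gamma/3$, we obtain $e_{i+1}\le\frac{3H}{2\gamma}e_i^2\le e_i^2/(4R)$. Therefore $e_i\le3^{-2^i}R$, and every $y_i$ is interior to $\mathcal B$. The optimality condition of the model then shows that $y_{i+1}$ is critical to accuracy
\[
\|\nabla\rho_i(y_{i+1})\|\le2He_i^2\le2HR^2\,9^{-2^i}\le\sigma\,9^{-2^i}.
\]
Here we used $2HR^2\le\gamma R\le s\le\sigma$. For $i=i_*$, the right-hand side is at most $\eps$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:law}]
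With probability at least $2/3$, we have $\|v\|^2\le3\sigma^2$, and then the gap in \eqref{gap} is at most $2\Delta$. On this event the gradient method needs $O(Q_1)$ queries. The cubic regularized Newton method~\cite{NP} finds an $\eps$-critical point of a function with an $H$-Lipschitz Hessian and gap $2\Delta$ in $O(1+H^{1/2}\Delta\eps^{-3/2})=O(Q_2)$ queries. The third term follows from Proposition~\ref{prop:upper} with $h=0$.
\end{proof}

\section{Concluding remarks}\label{sec:con}
For smooth DC functions with only a Lipschitz gradient, the perturbations covered by Theorem~\ref{thm:main} do not reduce the oracle complexity, even in polylogarithmic dimension. A proof that Newton-type methods are faster must therefore use more than this assumption and noise in the data. A Lipschitz Hessian is enough, and Theorem~\ref{thm:law} identifies when it begins to help.

The results have some limits. The hard function $h_2$ is not separable and depends on $\eps$. Our lower bounds thus say nothing about a fixed explicit regularizer, such as the $\ell_{1-2}$ or log-sum penalties tested in \cite{NNY}. Proposition~\ref{prop:upper} counts evaluations of $g$, and its subproblems may be expensive when $h\ne0$. Finally, we have not determined the smallest dimension in Theorem~\ref{thm:main} or the correct power of $n$ in Theorem~\ref{thm:law}.

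\appendix
\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
\begin{proof}
We refer to the three summands in \eqref{chain} as the first, second and third terms.

(a) The case $j=0$ is clear. By induction, the first two terms lie in $[-\Theta_{j-1},0]$, and the third lies in $[-21w_j,0]$. Each term is nonincreasing in every variable, because $E^{(1)}+\Theta_{j-1}\ge0$ and $E^{(2)}\le0$.

(b) The case $j=0$ is clear. If $t_a\le3$, the second term vanishes at $t$ together with all its derivatives. If $t_a\ge3$, all derivatives of the first term vanish at $t$. Take the set given by induction for the remaining copy, and add $a,z,a^-,z^-$. This changes only the levels $j$ and $j-1$, and $I_j$ has at most four gates of each of these levels.

(c) We use induction on $r$. Let $\mathcal D$ be a partial derivative of order $r$, and let $i$ and $l$ be the smallest and largest levels of its gates. We must show that $|\mathcal DE_j|=O(2^i)$, uniformly in $j\ge l$.

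First let $j=l$. The case $j=0$ is clear. Otherwise, write $\mathcal D=\mathcal D_1\mathcal D_2$, where $\mathcal D_1$ collects the derivatives in $t_a$ and $t_z$. If $\mathcal D_2$ is the identity, then $i=j$, and \eqref{Theta} gives $|\mathcal DE_j|=O(\Theta_{j-1}+w_j)=O(2^i)$. If not, $\mathcal D_2$ has order less than $r$, so the first two terms contribute
\[
O\bigl(|\mathcal D_2E^{(1)}|+|\mathcal D_2E^{(2)}|\bigr)=O(2^i).
\]
The third term then contributes only if $i=j-1$, and its contribution is $O(w_j)=O(2^i)$.

Now let $j>l$. At most one of $\mathcal DE^{(1)}$ and $\mathcal DE^{(2)}$ is nonzero, and in $\mathcal DE_j$ it is multiplied by a number in $[0,1]$. The third term contributes only if $i=l=j-1$, and again its contribution is $O(2^i)$. Hence the bound grows once, from $j=l$ to $j=l+1$, and does not grow afterwards.

(d) There is nothing to prove if $\alpha$ is the last gate, which includes the case $j=0$. Otherwise, $t_{z^-}\le1$ on the given set, so $\varphi(t_{z^-},t_z)=0$. There are three cases.
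\begin{itemize}
\item If $\alpha\in I^{(2)}$, the later gates occur only in $E^{(2)}$, and induction applies.
\item If $\alpha=a$, then $t_a\le1$ and $E_j=E^{(1)}-w_j\varphi(t_{a^-},t_a)$, which involves no later gate.
\item If $\alpha\in I^{(1)}$, then also $t_{a^-}\le1$. Thus $E_j=E^{(1)}$, and induction applies.
\end{itemize}

(e) By (a) and \eqref{settled}, all coordinates of $t$ are at least $-1$, and
\begin{equation}\label{push}
-\partial_\alpha E_j(t)\ge w_\alpha\quad\Longrightarrow\quad t_\alpha\ge5 .
\end{equation}
For $j=0$, the force equals $w_0$ on $[-1,4]$, so $t>4$. Let $j\ge1$, and recall that every term of \eqref{chain} exerts a nonnegative force on every gate.

If $2\le t_a\le4$, then $\varphi(t_a,t_a)$ produces a force of at least $w_j$ on $a$. This contradicts \eqref{push}. If $t_a<2$, the forces on $I^{(1)}$ are at least those of $E^{(1)}$. Then \eqref{settled} holds for $E^{(1)}$, and induction gives $t_{a^-}>4$. Now $\varphi(t_{a^-},t_a)$ produces a force $w_j$ on $a$, which again contradicts \eqref{push}.

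Therefore $t_a>4$. The forces on $I^{(2)}$ are then at least those of $E^{(2)}$, and induction gives $t_{z^-}>4$. If $t_z\le4$, the force on $z$ equals $w_j$, contradicting \eqref{push}. Hence $t_z>4$.
\end{proof}

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
\begin{proof}
The growth bound follows from $-120\cdot2^J\le\Phi\le0$ and $D\succeq\mu I$. Since $\|D\|\le1/12$, it remains to bound the second and third derivatives of $\Phi$.

Fix $x$ and a unit vector $u$, and let $u_j$ be the norm of the restriction of $u$ to $P_j$. For a gate of level $j$, \eqref{tder} shows that the $r$-th derivative of $t_\alpha$ in the direction $u$ is at most $(u_j/\ell_j)^r$ in absolute value, for $r=1,2,3$. The chain rule and Lemma~\ref{lem:chain}(b),(c) give
\[
|u^T\nabla^2\Phi(x)u|\le16C_1\sum_{i,j}2^{-|i-j|/2}u_iu_j+4C_1\sum_ju_j^2=O(1),
\]
because $2u_iu_j\le u_i^2+u_j^2$ and $\sum_ju_j^2\le1$.

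In the third directional derivative, each term of the chain rule corresponds to three levels $i\le j\le l$, where a gate is counted as often as its function $t_\alpha$ is differentiated. Such a term is at most
\[
C_12^i\,2^{-(i+j+l)/2}\le C_12^{-l/2}
\]
in absolute value. By Lemma~\ref{lem:chain}(b), there are $O((l+1)^2)$ nonzero terms with largest level $l$. The sum is therefore $O(1)$. By polarization, $\|\nabla^3\Phi(x)\|=O(1)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:iso}}\label{app:iso}
\begin{proof}
We may assume that $\mathcal B$ is centered at the origin. The function
\[
\Psi(u)=\max_{y\in\mathcal B}\{u^Ty-\phi(y)\}
\]
is convex and $R$-Lipschitz. On a line parallel to a coordinate axis, its second derivative is a measure $\nu$ of mass at most $2R$. Put $\Lambda=50nR/s$. The Hardy--Littlewood maximal inequality shows that the set
\[
\{t:\ \nu([t-r,t+r])>\Lambda r\ \text{for some }r>0\}
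\]
has length at most $6\nu(\R)/\Lambda\le12R/\Lambda$. Its probability under $N(0,s^2)$ is at most $5R/(s\Lambda)=1/(10n)$.

Let ${\bf e}_i$ be the $i$-th unit vector. By a union bound, with probability at least $9/10$, all partial derivatives of $\Psi$ exist at $u$ and
\[
\Psi(u+t{\bf e}_i)\le\Psi(u)+t\,\partial_i\Psi(u)+\frac\Lambda2t^2\qquad\forall t\in\R,\ i=1,\dots,n.
\]
A minimizer $x^*$ of $\phi_u$ belongs to $\partial\Psi(u)$, so $(x^*)_i=\partial_i\Psi(u)$. For every $d\in\R^n$, convexity gives
\[
\Psi(u+d)\le\frac1n\sum_{i=1}^n\Psi\bigl(u+n(d)_i{\bf e}_i\bigr)\le\Psi(u)+d^Tx^*+\frac{n\Lambda}2\|d\|^2 .
\]
For $y\in\mathcal B$, we also have $\Psi(u+d)\ge d^Ty-\phi_u(y)$. Hence
\[
\phi_u(y)-\phi_u(x^*)\ge d^T(y-x^*)-\frac{n\Lambda}2\|d\|^2 .
\]
The choice $d=(y-x^*)/(n\Lambda)$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BV} R. Beier and B. V\"ocking, Typical properties of winners and losers in discrete optimization, \emph{SIAM J. Comput.} 35 (2006).
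\bibitem{BM} S. Bubeck and D. Mikulincer, How to trap a gradient flow, \emph{COLT}, 2020.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020).
\bibitem{CC} D. Cortild and C. Cartis, From worst-case to smoothed complexity in continuous optimization, arXiv:2611.14282, 2026.
\bibitem{DIL} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, \emph{SIAM J. Optim.} 26 (2016).
\bibitem{FGHS} J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, The complexity of computing KKT solutions of quadratic programs, \emph{STOC}, 2024.
\bibitem{GTT} J. Gotoh, A. Takeda and K. Tono, DC formulations and algorithms for sparse optimization problems, \emph{Math. Program.} 169 (2018).
\bibitem{HZ} A. Hollender and M. Zampetakis, The computational complexity of finding stationary points in non-convex optimization, \emph{COLT}, 2023.
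\bibitem{MS} L. Michel and A. Scott, Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut, arXiv:2310.19594, 2023.
\bibitem{NNY} S. Nakayama, Y. Narushima and H. Yabe, Inexact proximal DC Newton-type method for nonconvex composite functions, arXiv:2111.07618, 2021.
\bibitem{NP} Yu. Nesterov and B. T. Polyak, Cubic regularization of Newton method and its global performance, \emph{Math. Program.} 108 (2006).
\bibitem{RR} A. Rahimi and B. Recht, Random features for large-scale kernel machines, \emph{NIPS}, 2007.
\bibitem{Sav} W. J. Savitch, Relationships between nondeterministic and deterministic tape complexities, \emph{J. Comput. System Sci.} 4 (1970).
\bibitem{SV} A. Skopalik and B. V\"ocking, Inapproximability of pure Nash equilibria, \emph{STOC}, 2008.
\bibitem{ST} D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, \emph{J. ACM} 51 (2004).
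\bibitem{Vav} S. A. Vavasis, Black-box complexity of local minimization, \emph{SIAM J. Optim.} 3 (1993).
\bibitem{WCP} B. Wen, X. Chen and T. K. Pong, A proximal difference-of-convex algorithm with extrapolation, \emph{Comput. Optim. Appl.} 69 (2018).
\bibitem{WS} B. Woodworth and N. Srebro, Tight complexity bounds for optimizing composite objectives, \emph{NIPS}, 2016.
\end{thebibliography}

\end{document}
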